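# Quantum association rules mining: the cost saturates in the number of frequent itemsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association rules mining (ARM) looks for sets of items that often occur together in a transaction database. Its costly step is to select the frequent $k$-itemsets from $M_c$ candidates and to estimate their supports within $\epsilon$. Yu, Gao, Wang and Wen did this with $O(k\sqrt{M_cM_f}/\epsilon)$ quantum queries when $M_f$ candidates are frequent. We show that, for fixed $k$ and up to logarithmic factors, $M_f$ can be replaced by $\min\{M_f,M^*\}$ for an explicit threshold $M^*\le M^{2\beta}$. Here $M$ is the number of items and $\beta=\lceil k/2\rceil/(\lceil k/2\rceil+1)$. Nothing is assumed about the database, the candidates or the precision. For $k\ge3$ the bound also improves polynomially on quantum multivariate mean estimation. We prove that $M^*$ is optimal up to logarithmic factors for every even $k$ and for $k\le 3$. For odd $k\ge5$ a gap in the exponent remains.

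## I. Introduction

Quantum computers estimate averages faster than classical sampling does. Amplitude estimation obtains one mean within $\epsilon$ at cost $O(1/\epsilon)$ [2]. Jordan's gradient algorithm [3] has been developed into methods that obtain many means together [4–6]. Data mining is a natural application, since it often asks for a large number of averages over one data set.

In ARM these averages are the supports of candidate itemsets [8]. Yu, Gao, Wang and Wen [1] combined amplitude estimation with amplitude amplification. They find the $M_f$ frequent $k$-itemsets among $M_c$ candidates with $O(k\sqrt{M_cM_f}/\epsilon)$ queries to the entries of the database. An experimental implementation and a further mining framework have followed [10]. When most candidates are frequent, the bound of [1] is the cost of treating each one separately.

General estimation results give other bounds.

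- Multivariate mean estimation [4,5] uses $\tilde O(\sqrt{M_c}/\epsilon)$ whole transactions, which is $\tilde O(M\sqrt{M_c}/\epsilon)$ queries for $M$ items.
- Classical sampling [9] uses $\tilde O(M/\epsilon^2)$ queries.
- For $k=2$, entrywise tomography [6] of the normalized Gram matrix gives the supports of all pairs with $\tilde O(M^{3/2}/\epsilon)$ queries.

Together with [1], these are the best general bounds known to us.

In this paper we fix $k$ and put

$$q=\lceil k/2\rceil,\qquad \beta=\frac q{q+1},\qquad M^*_\alpha=M\min\{M^{\alpha},1/\epsilon\}^{2-1/\alpha},\qquad M^*=M^*_\beta .$$

We estimate all supports with $\tilde O(M^\beta\sqrt{M_c}/\epsilon)$ queries, and with fewer at low precision. The bound of [1] then improves to

$$\tilde O\left(\frac{\sqrt{M_c\min\{M_f,M^*\}}}{\epsilon}\right).\tag{1}$$

For even $k$ and for $k\le3$, we also prove that $\tilde\Omega(\min\{M_c,M^*\}/\epsilon)$ queries are necessary. So in its worst case $M_f=M_c$, the algorithm of [1] is optimal up to $M^*$ candidates and suboptimal beyond that point.

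For $k=2$ we determine the complexity when $M_f=M_c$, at every precision. For $k=4$ we determine it in a range above the threshold. For example, if $k=4$, $M_c=M_f=M^2$ and $\epsilon\le1/M$, the complexity is $\tilde\Theta(M^{5/3}/\epsilon)$, whereas every earlier bound above is at least $M^2/\epsilon$.

Several ideas come from earlier work. The Fourier readout is that of [3,4], and we prepare its input by the state conversion theorem [7]. Using a random subset of entries comes from quantum walks and learning graphs [11], where the exponent $q/(q+1)$ is familiar. Splitting a monomial into halves is suggested by Kikuchi matrices [12]. The lower bound draws on the negative-weight and multiplicative adversary methods and on the Fourier view of a random oracle [13]. Its hard instances use expander decoding and Hrushovski's closure operation [14].

Section II states the problem and the tools. Section III gives the algorithm, Section IV proves the lower bounds, and Section V concludes. The hard candidate families are constructed in the Appendix.

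## II. Review of ARM

A database with $N$ transactions and $M$ items is a matrix $D\in\{0,1\}^{N\times M}$ with rows $D_i$. For a row $x$ and an itemset $S$, write $x_S=\prod_{j\in S}x_j$. The support of $S$ is $\operatorname{supp}(S)=\frac1N\sum_i(D_i)_S$. As in [1], we count calls to the basic oracle

$$O|i\rangle|j\rangle|a\rangle=|i\rangle|j\rangle|a\oplus D_{ij}\rangle .$$

Each round of the Apriori algorithm [8] supplies a family $\mathcal C$ of $m=M_c$ candidate $k$-itemsets and a threshold $\sigma$. Given $\epsilon\in(0,1)$, we must output a list of candidates that, with probability at least $2/3$,

- contains every candidate of support at least $\sigma+\epsilon$,
- contains none of support below $\sigma-\epsilon$, and
- gives each listed support within $\epsilon$.

We let $M_f$ be the number of candidates of support at least $\sigma-\epsilon$, or $1$ if there is none. Items that lie in no candidate can be deleted. In Apriori, $M$ may therefore be taken to be the number of frequent items once $k\ge2$.

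Our error is additive. The analysis in [1] writes the error for a support $s$ as $\epsilon\sqrt{s(1-s)}$. The two conventions agree up to constants for $s$ bounded away from $0$ and $1$, and our lower bounds hold under both. Constants may depend on $k$, and tildes hide factors polylogarithmic in $M/\epsilon$.

Besides standard tail bounds and Hadamard's three-circles theorem, we use four facts.

**(T1) State generation** [7, Theorem 4.1]. Suppose that unit vectors $|\Phi_x\rangle$, indexed by bit strings, satisfy

$$1-\langle\Phi_x|\Phi_y\rangle=\sum_{j:\,x_j\ne y_j}\langle a_j(x)|b_j(y)\rangle,$$

where $\sum_j\|a_j(x)\|^2\le W$ and $\sum_j\|b_j(y)\|^2\le W$ for all $x,y$. Then $O(W+1)$ queries to $x$ prepare $|\Phi_x\rangle$ within trace distance $1/10$.

**(T2) Phase estimation** [2]. Measuring $n^{-1/2}\sum_{t=0}^{n-1}e^{\mathrm its}|t\rangle$ in the Fourier basis gives $s$ modulo $2\pi$ within $12\pi/n$, with probability at least $9/10$.

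**(T3) Bonami's inequality** [16]. A real polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f^2\|_2\le3^k\|f\|_2^2$. By Hölder's inequality, $\|f\|_1\ge3^{-k}\|f\|_2$.

**(T4) Counting** [15]. Estimating the mean of $L$ signs within $1/\sqrt L$ takes $\Omega(\sqrt L)$ queries.

## III. Quantum algorithm for ARM

### A. Constructing the support state from the basic oracle

Let $u$ be uniform on $\{-T,\dots,T\}^{\mathcal C}$, and put $g_u(x)=\sum_{S\in\mathcal C}u_Sx_S$. For a database $D$ with $L$ rows, we want to prepare

$$|\Phi_D\rangle=(2T+1)^{-m/2}\sum_u\exp\Big(\frac{\mathrm i}L\sum_{i}g_u(D_i)\Big)|u\rangle .\tag{2}$$

This is a product of $m$ registers, and register $S$ carries the phase $\operatorname{supp}(S)$.

Say that a kernel $F(u;x,y)$ has *cost* at most $W$ if

$$F(u;x,y)=\sum_{j:\,x_j\ne y_j}\langle a_j(u,x)|b_j(u,y)\rangle$$

with $\mathbb E_u\sum_j\|a_j(u,x)\|^2\le W$ and $\mathbb E_u\sum_j\|b_j(u,y)\|^2\le W$ for all $x,y$. Three rules follow by rescaling, direct sums and tensor products, respectively.

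1. If the two expectations are at most $W_1$ and $W_2$, the cost is at most $\sqrt{W_1W_2}$.
2. Cost is a norm, and averaging $F$ over $u$ does not increase it.
3. Multiplying $F$ by an inner product of unit vectors, one depending on $(u,x)$ and the other on $(u,y)$, does not increase it.

Fix $0<p\le1$. For a bit string $x$ define

$$|\psi_x\rangle=\bigotimes_j\big(\sqrt{1-p}\,|\bot\rangle+\sqrt p\,|x_j\rangle\big),\qquad \kappa(x,y)=\langle\psi_x|\psi_y\rangle=(1-p)^{d(x,y)},$$

where $d$ is Hamming distance and $0^0=1$.

**Lemma 1.**

(a) On strings of $n$ bits, $1-\kappa$ has cost at most $pn$.

(b) On rows, $(g_u(x)-g_u(y))(1-\kappa(x,y))$ has cost at most $2pMT\sqrt m$.

(c) On rows, $(g_u(x)-g_u(y))\kappa(x,y)$ has cost at most $T\sqrt{2kMm\,p^{1-q}}$.

*Proof.* (a) Summing a geometric series gives

$$1-\kappa(x,y)=\sum_{j:\,x_j\neq y_j}p\,\kappa(x_{<j},y_{<j}).$$

Take $a_j=\sqrt p\,\psi_{x_{<j}}$ and $b_j=\sqrt p\,\psi_{y_{<j}}$.

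(b) The $u_S$ are independent with mean zero, so $\mathbb E_ug_u(x)^2\le T^2m$. Multiply the vectors $a_j$ of (a) by $g_u(x)$ and use rule 1. Treat $g_u(y)$ in the same way.

(c) Let $S_{<j}$ and $S_{>j}$ be the elements of $S$ below and above $j$. Then

$$x_S-y_S=\sum_{j\in S}(x_j-y_j)\,x_{S_{<j}}\,y_{S_{>j}} .\tag{3}$$

Since $|S_{<j}|+|S_{>j}|=k-1<2q$, one of these two sets has at most $q-1$ elements. Call the pair $(S,j)$ *left* if $|S_{>j}|\le q-1$, and *right* otherwise.

For a set $B$, obtain $|\phi_{x,B}\rangle$ from $|\psi_x\rangle$ by replacing the factor at each $l\in B$ with $p^{-1/2}(1-p)^{1-x_l}|1\rangle$. Checking one coordinate at a time gives

$$\langle\phi_{x,B}|\psi_y\rangle=y_B\,\kappa(x,y),\qquad\|\phi_{x,B}\|^2\le p^{-|B|}.$$

When $x_j\ne y_j$ we have $x_j-y_j=2x_j-1$. The contribution of the left pairs is therefore represented by

$$a_j(u,x)=(2x_j-1)\sum_{S:\,(S,j)\text{ left}}u_S\,x_{S_{<j}}\,\phi_{x,S_{>j}},\qquad b_j(u,y)=\psi_y .$$

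Suppose there are $n_1$ left pairs. Cross terms vanish in expectation, so $\mathbb E_u\sum_j\|a_j\|^2\le T^2n_1p^{1-q}$. Also $\sum_j\|b_j\|^2=M$. This part thus costs at most $T\sqrt{Mn_1p^{1-q}}$.

The $n_2$ right pairs are handled with the roles of $x$ and $y$ exchanged. Finally, $\sqrt{n_1}+\sqrt{n_2}\le\sqrt{2km}$. ∎

**Lemma 2.** The state (2) can be prepared within trace distance $1/10$ using

$$O\Big(T\sqrt{Mm\,p^{1-q}}+pM\min\{T\sqrt m,\,L\}\Big)$$

queries.

*Proof.* Put $\Delta_u=\frac1L\sum_i(g_u(D_i')-g_u(D_i))$ and $G=\langle\Phi_D|\Phi_{D'}\rangle=\mathbb E_ue^{\mathrm i\Delta_u}$. Then

$$1-G=-\mathrm i\int_0^1\mathbb E_u\big[\Delta_u\,e^{\mathrm it\Delta_u}\big]\,dt .\tag{4}$$

The exponential is a phase depending on $(u,D)$ times a phase depending on $(u,D')$. By rules 2 and 3, $1-G$ costs no more than $\Delta_u$. As $\Delta_u$ is an average over rows, its cost is at most the sum of the bounds in Lemma 1(b) and (c). This is the first choice in the minimum.

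For the second choice, apply $\kappa$ to the whole database, so that $\kappa(D,D')=\prod_i\kappa(D_i,D'_i)$. Write

$$1-G=(1-G)(1-\kappa)+(1-G)\kappa .$$

The first term costs at most $2pML$, by Lemma 1(a) and rule 3. By (4), the second costs no more than $\Delta_u\kappa$. In the $i$th summand of $\Delta_u\kappa$, rule 3 removes the factors $\kappa(D_{i'},D'_{i'})$ with $i'\ne i$, and Lemma 1(c) bounds what remains. Now apply (T1). ∎

### B. Algorithm

Put $\eta=\max\{1,\epsilon^2m\}$, $p=(\eta/M)^{1/(q+1)}$ and $T=\lceil40/\epsilon\rceil$.

1. Draw $L=\lceil2\epsilon^{-2}\ln(12m)\rceil$ row indices independently and uniformly. From now on, $D$ denotes this sample. No query is needed.
2. If $p>1$, read the sample, take its supports as the estimates, and go to step 6.
3. Prepare $|\Phi_D\rangle$ by Lemma 2.
4. Measure each register in the Fourier basis, reading the result as a phase in $(-\pi,\pi]$.
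5. Repeat steps 3 and 4 a total of $O(\log 2m)$ times, and take the median for each candidate.
6. Report the candidates whose estimates are at least $\sigma$.

### C. Complexity analysis

**Theorem 1.** For every database, every family of $m$ candidate $k$-itemsets and every $\epsilon\in(0,1)$, the algorithm estimates all supports within $\epsilon$ with probability at least $2/3$. It uses

$$O\left(\frac{M^{\beta}\sqrt m}{\epsilon\,\max\{1,\epsilon^2m\}^{\beta-1/2}}\,\log^2 2m\right)\tag{5}$$

queries. Consequently, the mining task can be solved within the bound (1).

*Proof.* By Hoeffding's inequality, all sample supports are within $\epsilon/2$ of the true ones except with probability $1/6$. By (T2) and Lemma 2, each result in step 4 is within $\epsilon/2$ of its sample support with probability at least $8/10$. Hence all medians are this close except with probability $1/6$.

Let $U=\epsilon^{-1}\sqrt{m\eta}\,(M/\eta)^\beta$. Our choice of $p$ gives

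$$\epsilon^{-1}\sqrt{Mm\,p^{1-q}}=U=pM\min\{\sqrt m/\epsilon,\ \epsilon^{-2}\}.$$

So one preparation costs $O(U\log2m)$. If $p>1$, step 2 costs $ML\le pML=O(U\log 2m)$. This proves (5).

Next suppose that $m\ge M^*$. If $\epsilon\le M^{-\beta}$, then $M^*=M^{2\beta}$. Otherwise $\eta\ge\epsilon^2M^*=M\epsilon^{1/\beta}$. In both cases $M^{2\beta}\eta^{1-2\beta}\le M^*$, so $U\le\sqrt{mM^*}/\epsilon$. This gives (1) when $M_f\ge M^*$.

For $M_f<M^*$ we use the method of [1], in the following bounded-error form. A subroutine picks a random candidate, estimates its support within $\epsilon$ with failure probability $(10m)^{-5}$, and accepts if the estimate is at least $\sigma$. It costs $\tilde O(1/\epsilon)$ and accepts with probability $w/m$ for some $w\le M_f+1$.

Amplitude estimation with $\tilde O(\sqrt m)$ calls either finds $w$ within a factor of two or shows that $w<1/2$. In the latter case the empty list is correct. In the former, $\tilde O(w)$ amplified runs of $\tilde O(\sqrt{m/w})$ calls each collect all required candidates. The total is $\tilde O(\sqrt{mM_f}/\epsilon)$.

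Reduce the failure probabilities of both algorithms, run them in alternation, and stop when one finishes. This gives (1) without knowledge of $M_f$. ∎

Table I compares the bounds.

| Algorithm | Queries, up to logarithmic factors |
|---|---|
| Classical sampling [9] | $M/\epsilon^2$ |
| Yu, Gao, Wang and Wen [1] | $\sqrt{M_cM_f}/\epsilon$ |
| Multivariate mean estimation [4,5] | $M\sqrt{M_c}/\epsilon$ |
| Theorem 1, $\epsilon^2M_c\le1$ | $M^\beta\sqrt{M_c}/\epsilon$ |
| Theorem 1, $\epsilon^2M_c\ge1$ | $M_c^{1-\beta}(M/\epsilon^2)^\beta$ |

*Table I. Query bounds for fixed $k$. Theorem 1 improves on the first three rows together when $M_f\gg M^*$ and $\epsilon^2M_c\ll M$.*

## IV. Lower bounds

Put $\alpha_1=1/2$, $\alpha_3=2/3$, and $\alpha_h=h/(h+2)$ for all other $h$. Thus $\alpha_k=\beta$ when $k$ is even or $k\le3$.

**Theorem 2.** Fix $k$. Let $M$ be larger, and $\epsilon$ smaller, than suitable constants. In each case below there is a family of at most $m$ candidate $k$-itemsets on $M$ items that requires the stated number of queries. This holds with $N=O(\epsilon^{-2})$, even if all candidates are promised to be frequent.

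(a) For every $k$ and $m$: $\tilde\Omega(\min\{m,M^*_{\alpha_k}\}/\epsilon)$.

(b) For $k=2$ and $M\le m\le\binom M2$: $\Omega(\min\{\sqrt{Mm}/\epsilon,\ M/\epsilon^2\})$.

(c) For $k=4$, $M^{4/3}\le m\le M^{7/3}$ and $\epsilon\le m^{-1/2}$: $\tilde\Omega(M^{2/3}\sqrt m/\epsilon)$.

When $\alpha_k=\beta$, part (a) with $m=M^*$ shows that $M^*$ in (1) cannot be reduced by more than logarithmic factors. Parts (b) and (c) match Table I.

In this section entries are signs, $\chi_A(x)=\prod_{j\in A}x_j$, and norms of functions refer to the uniform measure. We write $\triangle$ for symmetric difference and abbreviate $\{j\}$ to $j$.

### A. Hard candidate families

For $r\ge1$ put $\ell=\lceil\ln2r\rceil$ and $R=h+\lceil\sqrt r\rceil\ell$. An *$h$-core with $r$ edges and constant $\lambda\ge1$* is an $h$-partite $h$-uniform hypergraph with $r$ distinct edges, together with weights $\omega(A,S)\in[-1,1]$. Here $A$ ranges over vertex sets and $S$ over edges, and we require:

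- **(W1)** $\omega(\emptyset,S)=1$.
- **(W2)** $\omega(A\triangle S,S)=-\omega(A,S)$.
- **(W3)** $\sum_S|\omega(A\triangle j,S)-\omega(A,S)|\le\lambda$ for every vertex $j$, whenever $|A|\le R$.

One may regard $\omega(A,S)$ as a decoder's verdict on whether $S$ has been added to $A$. In the Fourier basis a query changes $A$ by one vertex, and (W3) says that few verdicts then change.

**Lemma 3.** For fixed $h$ and every $r$, there is an $h$-core with $r$ edges, $\lambda=O(\log2r)$, and $O(r^{1/(2\alpha_h)}\log^{O(1)}2r)$ vertices. For $h=3$ it has $O(r^{3/4})$ vertices.

The proof is in the Appendix. From a core we obtain a bounded operator that nearly commutes with all queries. Let $X_j$ denote multiplication by $x_j$.

**Lemma 4.** Take an $h$-core, signs $c_S$ and $\delta\in(0,1)$, and put $g=r^{-1/2}\sum_Sc_S\chi_S$. There is a real antisymmetric operator $K$ on functions of the vertex signs such that

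$$\|K\|\le\frac{3^h}\delta,\qquad\|K1-g\|\le\delta,\qquad\|[K,X_j]\|\le\frac{5\cdot3^h\lambda}{\delta\sqrt r}\quad\text{for all }j .$$

*Proof.* Let $\gamma=3^{-h}\delta$ and $w(A)=\exp(\max\{|A|-h,0\}/\sqrt r)$. Define

$$P\chi_A=r^{-1/2}\sum_Sc_S\,\omega(A,S)\chi_{A\triangle S},\qquad W\chi_A=w(A)\chi_A,$$

$$Z=(W+\gamma P)^{-1},\qquad K=\frac{Z^{\mathsf T}-Z}{2\gamma}.$$

By (W2), $P$ is antisymmetric. Hence $W^{1/2}ZW^{1/2}=(I+\gamma W^{-1/2}PW^{-1/2})^{-1}$ has norm at most $1$. Since $W\succeq I$, we get $\|Z\|\le1$ and $\|K\|\le1/\gamma$.

By (W1), $P1=g$. Also $W1=1$ and $Wg=g$. Thus $(W\pm\gamma P)(1\mp\gamma g)=1-\gamma^2Pg$, which gives

$$K1=g+\tfrac\gamma2(Z^{\mathsf T}-Z)Pg .$$

The Fourier coefficients of $Pg$ are bounded in absolute value by those of $(r^{-1/2}\sum_S\chi_S)^2$. So $\|Pg\|\le3^h$ by (T3), and the second claim follows.

Let $E=X_j(W+\gamma P)X_j-(W+\gamma P)$. The matrix $X_jPX_j-P$ is antisymmetric, and its absolute column sum at $A$ is at most $\lambda w(A)/\sqrt r$. This follows from (W3) if $|A|\le R$, and from $w(A)\ge2r$ otherwise. Also $|w(A\triangle j)-w(A)|\le2w(A)/\sqrt r$.

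The absolute row and column sums of $E$ at $A$ are therefore at most $3\lambda w(A)/\sqrt r$. Cauchy–Schwarz gives $\|W^{-1/2}EW^{-1/2}\|\le3\lambda/\sqrt r$. Finally,

$$Z-X_jZX_j=ZEX_jZX_j,\qquad\|W^{1/2}X_jW^{-1/2}\|\le\sqrt e .$$

Hence $\|[Z,X_j]\|\le5\lambda/\sqrt r$, which proves the third claim. ∎

### B. From one transaction to the database

Take $b$ disjoint copies of an $h$-core, where $h\le k$. On further items, called *free*, take a $(k-h)$-partite family $\mathcal Y$ of $\nu$ distinct $(k-h)$-sets. If $h=k$, then $\mathcal Y=\{\emptyset\}$. The candidates are the sets $S\cup Y$, where $S$ is an edge of a copy and $Y\in\mathcal Y$. They form a $k$-partite family of size $m=br\nu$.

**Proposition 5.** There is $c=c(k)>0$ such that, if $\epsilon\sqrt{r\nu}\le c$, this family requires $\Omega(br\sqrt\nu/(\lambda\epsilon))$ queries. This holds with $N=O(\epsilon^{-2})$, $\sigma=1/4$ and all supports at least $1/2$.

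*Proof.* We tilt the uniform distribution by a parameter $\tau$ and follow the probability of one output event as an analytic function of $\tau$. The constant $c$ is chosen last.

*Step 1: reduction to parities.* Let $L=\lfloor(2^{k+1}\epsilon)^{-2}\rfloor$, and let $x$ be a sign matrix with rows $x_1,\dots,x_L$. From each row form $2^{k-1}$ transactions by negating an even number of the $k$ parts, with $+1$ meaning that an item is present. Add equally many transactions that contain every item. A candidate $C$ then has support

$$\tfrac12+2^{-k-1}(1+\mu_C),\qquad\mu_C=\frac1L\sum_i\chi_C(x_i).$$

All candidates must be listed. So a $Q$-query mining algorithm gives a $Q$-query algorithm whose output $\hat\mu$ satisfies $\|\hat\mu-\mu\|_2\le\sqrt{m/L}$ with probability at least $2/3$. For bounded $m$ the proposition follows from (T4). We therefore assume that $m$ exceeds a large constant.

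*Step 2: an unlikely event.* Put $B=8\cdot3^k$. For $z\in\{\pm1\}^{\mathcal C}$, let $H(x)$ be the probability on input $x$ that

$$\langle z,\hat\mu\rangle>\sqrt m\,\|\hat\mu\|_2/B.\tag{6}$$

For any fixed $\hat\mu$, a uniform $z$ satisfies (6) with probability at most $e^{-m/(2B^2)}$. We can thus fix $z$ such that $\mathbb E_xH(x)\le e^{-m/(2B^2)}$ for uniform $x$.

For each edge $S$ put $f_S=\sum_{Y}z_{S\cup Y}\chi_Y$, a function of the free entries of a row. A *cell* consists of the entries of one row in one copy of the core, so there are $J=bL$ cells. To each cell attach

$$g=r^{-1/2}\sum_{S\text{ in that copy}}\operatorname{sign}(f_S)\,\chi_S,$$

evaluated in that row, with $\operatorname{sign}0=1$. Given the free entries, these functions are independent, with mean $0$, variance $1$ and degree $h$. Define

$$F(\tau)=\mathbb E_x\Big[H(x)\prod_{\text{cells}}\frac{(1+\tau g)^2}{1+\tau^2}\Big],\qquad\tau_1=B\sqrt{r\nu/L}.$$

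The function $F$ is analytic for $|\tau|<1$. We have $J\tau_1^2=B^2m$, and $\tau_1=O(c)$ is as small as we wish.

*Step 3: $F(\tau_1)\ge1/2$.* At $\tau=\tau_1$ the product in $F$ is a probability density with independent rows. Let $\bar\mu$ be the mean of $\mu$ under it. One cell, together with the free entries of its row, has density $(1+\tau_1g)^2/(1+\tau_1^2)$.

By (T3), $\|2\tau_1g+\tau_1^2g^2\|\le3\tau_1$. Bessel's inequality in each copy gives

$$\|\bar\mu\|_2\le3\tau_1\sqrt b=3B\sqrt{m/L}.$$

For one copy let $f=\sum_Sf_S\chi_S$, so that $\|f\|=\sqrt{r\nu}$. By (T3),

$$\langle f,g\rangle=r^{-1/2}\sum_S\|f_S\|_1\ge3^{-k}\sqrt{r\nu},\qquad|\langle f,g^2\rangle|\le3^k\sqrt{r\nu}.$$

For small $\tau_1$, the tilted mean of $f$ is thus at least $3^{-k}\tau_1\sqrt{r\nu}$. Summing over the copies gives $\langle z,\bar\mu\rangle\ge8m/\sqrt L$.

Independence of the rows gives $\mathbb E\|\mu-\bar\mu\|_2^2\le m/L$. So $\|\hat\mu-\bar\mu\|_2\le4\sqrt{m/L}$ with probability at least $2/3-1/9$. In that case $\langle z,\hat\mu\rangle\ge4m/\sqrt L$ and $\|\hat\mu\|_2<4B\sqrt{m/L}$, so (6) holds.

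*Step 4: a small circle.* For complex $|\tau|\le1/2$, (T3) gives $\mathbb E|1+\tau g|^4\le1+O(|\tau|^2)$, conditionally on the free entries. By Cauchy–Schwarz,

$$|F(\tau)|\le\exp\big(-m/(4B^2)+O(J|\tau|^2)\big).$$

Hence there is $\rho=\rho(k)\in(0,1)$ such that

$$|F(\tau)|\le e^{-m/(8B^2)}\qquad\text{for }|\tau|=\rho\tau_1.\tag{7}$$

*Step 5: a large circle.* Let $|\tau|=2\tau_1$ and fix the free entries. Take an operator $K$ from Lemma 4 for each cell, with $\delta$ to be chosen. Put $V=\bigotimes e^{\tau K}$ and $\phi=\bigotimes(1+\tau g)$. Antisymmetry means that $V$ preserves the bilinear form $f_1^{\mathsf T}f_2=\mathbb E[f_1f_2]$.

Let $\mathcal B$ run the algorithm, project onto (6), and run the algorithm backwards. It acts on functions of the cells tensored with the workspace, and it contains $2Q$ queries. Suppressing the initial workspace state,

$$\mathbb E\Big[H\prod(1+\tau g)^2\Big]=\phi^{\mathsf T}\mathcal B\phi=(V^{-1}\phi)^{\mathsf T}(V^{-1}\mathcal BV)(V^{-1}\phi).\tag{8}$$

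The operations other than queries are contractions that commute with $V$. With its target qubit in the Hadamard basis, a query is block diagonal with blocks $\pm I$ and $\pm X_j$, where $X_j$ acts on one cell. We have

$$\|e^{-\tau K}X_je^{\tau K}\|\le1+|\tau|e^{2|\tau|\|K\|}\|[K,X_j]\|.$$

It follows that $\|V^{-1}\mathcal BV\|\le\exp(O_\delta(Q\tau_1\lambda/\sqrt r))$.

Now consider one factor $v=e^{-\tau K}(1+\tau g)$ of $V^{-1}\phi$. Write $v=v_0+v_\perp$, with $v_0$ constant and $v_\perp$ of mean zero. Since $v=1+\tau(g-K1)+O_\delta(|\tau|^2)$, we have $\|v_\perp\|\le2\delta|\tau|$ once $c$ is small in terms of $\delta$. Also $v_0^2+v_\perp^{\mathsf T}v_\perp=v^{\mathsf T}v=1+\tau^2$. Therefore

$$\|v\|^2\le|1+\tau^2|+2\|v_\perp\|^2\le|1+\tau^2|\,(1+16\delta^2|\tau|^2).$$

Inserting both bounds in (8) and averaging over the free entries gives

$$|F(\tau)|\le\exp\big(64\delta^2B^2m+O_\delta(Q\tau_1\lambda/\sqrt r)\big)\qquad\text{for }|\tau|=2\tau_1.\tag{9}$$

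*Step 6: comparison.* Put $\vartheta=\ln2/\ln(2/\rho)$. The three-circles theorem, with (7), (9) and Step 3, gives

$$-\ln2\le-\frac{\vartheta m}{8B^2}+64\delta^2B^2m+O_\delta\Big(\frac{Q\tau_1\lambda}{\sqrt r}\Big).$$

Choose $\delta$ so that $64\delta^2B^2\le\vartheta/(16B^2)$, and then choose $c$. For large $m$ we obtain

$$Q=\Omega\Big(\frac{m\sqrt r}{\lambda\tau_1}\Big)=\Omega\Big(\frac{br\sqrt\nu}{\lambda\epsilon}\Big).\qquad∎$$

### C. Proof of Theorem 2

(a) Take $h=k$, $\nu=1$ and $\alpha=\alpha_k$. Let $r$ be the largest integer at most $\min\{m,c^2/\epsilon^2\}$ for which the vertex bound $n$ of Lemma 3 is at most $M$. Let $b=\min\{\lfloor m/r\rfloor,\lfloor M/n\rfloor\}$.

If $r=m$, then $br=m$. Otherwise $r=\tilde\Omega(\min\{M^{2\alpha},\epsilon^{-2}\})$, and

$$br\ge\tfrac12\min\{m,Mr/n\}=\tilde\Omega\big(\min\{m,Mr^{1-1/(2\alpha)}\}\big)=\tilde\Omega(\min\{m,M^*_\alpha\}).$$

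(b) Take the $1$-core with one vertex and one edge, $b=\lfloor M/2\rfloor$, and $\nu=\lfloor\min\{m/M,c^2/\epsilon^2\}\rfloor$.

(c) Take $h=3$, $b=1$, $r=\lceil c'M^{4/3}\rceil$ and $\nu=\lceil c'm/M^{4/3}\rceil$, for a small constant $c'$.

Each choice uses at most $M$ items and at most $m$ candidates, and has $\epsilon\sqrt{r\nu}\le c$. Proposition 5 gives the three bounds. ∎

## V. Conclusion

The query cost of the main step of ARM need not grow with the number of frequent itemsets beyond $M^*$. For even $k$ and for $k\le3$, this threshold is optimal up to logarithmic factors at every precision below a constant.

Three questions remain open.

1. For odd $k\ge5$, we only place the best exponent between $k/(k+2)$ and $(k+1)/(k+3)$.
2. Above the threshold, we have matching bounds only in the ranges of Theorem 2(b) and (c).
3. Theorem 1 counts queries. The circuit supplied by (T1) need not have few gates, and we claim no improvement in running time.

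## Appendix: Construction of the cores

We prove Lemma 3. If $h=1$ or $r$ is bounded, take disjoint edges and choose a vertex in each. Let $\omega(A,S)$ be $-1$ if the chosen vertex of $S$ lies in $A$, and $1$ otherwise. Then $\lambda=2$.

From now on $r$ is large. We set $\omega(A,S)=0$ when $|A\setminus S|>R+1$. This respects (W2) and does not affect (W1) or (W3). All remaining sets $A$ have $|A|\le2R$.

### 1. The exponent $h/(h+2)$ for $h\ge2$

Put $n_0=6hR\ell$ and $t=3h\ell n_0$. For a set $T$ of edges, let $N(T)$ be their union and $\partial T$ their symmetric difference.

*The hypergraph.* Choose $r$ independent uniform edges on $h$ parts of size $n=\lceil C(rt^{h/2-1})^{2/h}\rceil$, where $C$ is a large constant. Then $n=\tilde O(r^{(h+2)/(2h)})$ and $t\le n\le r^2$.

Among $s\le t$ given edges, each vertex choice repeats an earlier one with probability at most $s/n$. So the probability that some $s$ edges cover fewer than $(h/2+1/\ell)s$ vertices is at most

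$$\big[(er/s)\,2^h(s/n)^{h/2-1/\ell}\big]^s\le\big[e^32^hC^{-h/2}\big]^s\le3^{-s}.$$

We can therefore fix a hypergraph in which every $T$ with $|T|\le t$ satisfies

$$|N(T)|\ge(h/2+1/\ell)|T|,\qquad|\partial T|\ge2|N(T)|-h|T|\ge2|T|/\ell .\tag{A1}$$

In particular, its edges are distinct.

*The decoder.* Let $e(H)$ count the edges contained in a vertex set $H$. For $\gamma\in(h/2,\ h/2+1/(2\ell))$, define the submodular function $\varphi(H)=|H|-\gamma e(H)$. If $|H|\le t$, then (A1) gives $e(H)\le|H|/(h/2+1/\ell)$, and so

$$\varphi(H)\ge|H|/(2h\ell).\tag{A2}$$

Say that $H$ *explains* $A$ with *witness* $T$ if $|H|,|T|\le t$ and $A\triangle\partial T\subseteq H$. If also $|H|\le n_0$, then (A1) gives $|T|\le\ell n_0$. Let $\mathcal E(A)$ be the family of sets that explain $A$, and let $\mathcal E_j(A)$ consist of those that contain $j$.

Call $H$ *tight* if $|H|\le n_0$ and no superset of size at most $t$ has smaller $\varphi$. Both families contain $A\cup j$, which has $\varphi\le3R$. By (A2), every minimizer of $\varphi$ in either family is tight.

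**Claim.** Suppose that tight sets $H_1,H_2$ explain $A$ with witnesses $T_1,T_2$. Then each edge of $T_1\triangle T_2$ lies inside $H_1$ or inside $H_2$. Moreover, $H_1\cap H_2$ explains $A$.

*Proof.* Let $T'$ consist of the edges of $T_1\triangle T_2$ that lie inside neither set. Then $\partial T'\subseteq H_1\cup H_2$. Since $|H_i\cup N(T')|\le n_0+2h\ell n_0\le t$, tightness gives $|N(T')\setminus H_i|\ge\gamma|T'|$ for $i=1,2$. A vertex of $N(T')$ outside both sets has even degree in $T'$, hence degree at least two. Therefore

$$2\gamma|T'|\le|N(T')\setminus H_1|+|N(T')\setminus H_2|\le h|T'|,$$

which forces $T'=\emptyset$.

Now toggle in $T_1$ those edges of $T_1\triangle T_2$ that lie inside $H_1$. The result differs from $T_i$ only by edges inside $H_i$, for both $i$. So it is a witness for $H_1\cap H_2$. ∎

Let $H_1$ minimize $\varphi$ over $\mathcal E(A)$, and let $H_2$ minimize it over $\mathcal E(A)$ or $\mathcal E_j(A)$. Submodularity and the tightness of $H_2$ give $\varphi(H_1\cap H_2)\le\varphi(H_1)$. By the Claim, $H_1\cap H_2$ is again a minimizer over $\mathcal E(A)$. Hence $\mathcal E(A)$ has a smallest minimizer $H(A)$, and $H(A)$ lies in every minimizer over $\mathcal E_j(A)$.

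Take any witness $T$ for $H(A)$ and define

$$\omega_\gamma(A,S)=\begin{cases}0,&S\subseteq H(A),\\-1,&S\not\subseteq H(A),\ S\in T,\\1,&S\not\subseteq H(A),\ S\notin T.\end{cases}$$

By the Claim, this does not depend on the witness. Let $\omega$ be the average of $\omega_\gamma$ over uniform $\gamma$.

*Verification.* By (A2), $H(\emptyset)=\emptyset$ with the empty witness, which gives (W1). A set of size at most $n_0$ explains $A$ exactly when it explains $A\triangle S$, with $S$ toggled in the witness. So $H(A\triangle S)=H(A)$, which gives (W2).

For (W3), let $H^*$ minimize $\varphi$ over $\mathcal E_j(A)=\mathcal E_j(A\triangle j)$. It contains both $H(A)$ and $H(A\triangle j)$. Their witnesses both show that $H^*$ explains $A$, so by the Claim they agree on edges not inside $H^*$. The number of edges whose weight changes is therefore at most

$$[e(H^*)-e(H(A))]+[e(H^*)-e(H(A\triangle j))].\tag{A3}$$

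As a function of $\gamma$, the difference $\min_{\mathcal E_j(A)}\varphi-\min_{\mathcal E(A)}\varphi$ is continuous and piecewise linear. It lies in $[0,1]$, because $H(A)\cup j\in\mathcal E_j(A)$. Its derivative is the first bracket in (A3), so that bracket has average at most $2\ell$. The same holds for the second bracket. Hence (W3) holds with $\lambda=8\ell$.

### 2. The exponent $2/3$ for $h=3$

*The hypergraph.* Choose $2r$ independent uniform triples on three parts of size $n=\lceil r^{3/4}\rceil$. The expected number of pairs of triples that share two vertices is $O(\sqrt r)$. For a given set of $s\le10R$ vertices, the expected number of triples meeting it at least twice is at most $2rs^2/n^2=O(\ell s)$.

Apply a Chernoff bound and a union bound over these sets, and then delete triples. We obtain $r$ triples, any two of which share at most one vertex, such that

$$e(H)\le\theta_0|H|\qquad\text{for }|H|\le10R,$$

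where $\theta_0=C\ell$ for a large constant $C$. In this subsection, two vertices are *adjacent* if they lie in a common triple, and $e(H)$ counts the adjacent pairs in $H$.

*The closure.* Let $\theta$ be uniform on $[2\theta_0,4\theta_0]$. For $|X|\le R+1$, minimize the submodular function $\theta|H|-e(H)$ over $H\supseteq X$ with $|H|\le10R$. Every minimizer has size at most $2|X|$. By submodularity there is a smallest one, $\operatorname{cl}(X)$, and it is monotone in $X$.

Adding $j$ to $X$ raises the minimum by an amount in $[0,4\theta_0]$. The derivative of this amount in $\theta$ is $|\operatorname{cl}(X\cup j)|-|\operatorname{cl}(X)|$. Hence

$$\mathbb E_\theta|\operatorname{cl}(X\cup j)\setminus\operatorname{cl}(X)|\le2.\tag{A4}$$

*The weights.* Define

$$\Omega_S(H,A)=\mathbf 1\big[|S\cap(H\cup A)|\le1\big]-\mathbf 1\big[|S\cap(H\cup A^c)|\le1\big].$$

Let $U$ be a uniformly random vertex set, and put

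$$\omega(A,S)=\mathbb E_{\theta,U}\big[\Omega_S(\operatorname{cl}(A\cap U),A)\ \big|\ U\cap S=\emptyset\big].$$

Property (W1) holds because $\operatorname{cl}(\emptyset)=\emptyset$. Under the conditioning, replacing $A$ by $A\triangle S$ leaves the closure unchanged and exchanges the two indicators. This gives (W2).

For (W3), it suffices to compare $A$ with $A\cup j$, where $j\notin A$ and $|A|\le R$. Put

$$H=\operatorname{cl}(A\cap U),\qquad H'=\operatorname{cl}((A\cup j)\cap U),\qquad Z=(H'\cup j)\setminus H.$$

Each conditioning event has probability $1/8$. So the sum in (W3) is at most $16$ times the unconditional expected number of triples with $\Omega_S(H,A)\ne\Omega_S(H',A\cup j)$.

Such a triple contains some $a\in Z$. It also contains a second vertex of $H'\cup A\cup j$, since otherwise both values equal $1$. The number of these triples is therefore at most

$$e(H'\cup j)-e(H)+\sum_{a\in Z}\deg(a,A),\tag{A5}$$

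where $\deg(a,A)$ counts the neighbours of $a$ in $A$. Minimality of $H$ bounds the first difference by $\theta|Z|$. It also gives $\deg(a,A\cap U)\le\theta\le4\theta_0$ for every $a\notin H$.

By Hoeffding's inequality, every vertex with at least $16\theta_0$ neighbours in $A$ has more than a quarter of them in $U$, except with probability $3ne^{-2\theta_0}\le1/r$. Outside this exceptional event, (A5) is at most $20\theta_0|Z|$. By (A4), $\mathbb E|Z|\le3$. So the expected number of changed triples is at most $60\theta_0+1$, and (W3) holds with $\lambda=O(\ell)$. ∎
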